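# A GLOBAL ERROR BOUND FOR RANDOMLY PERTURBED LINEAR COMPLEMENTARITY PROBLEMS THAT IS LINEAR IN THE NUMBER OF SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Mangasarian, Ren and Solodov proved that the natural residual and the square root of the implicit Lagrangian are global error bounds for every solvable linear complementarity problem (LCP) with a nondegenerate matrix. Their theorem does not estimate the constant. We show that, under a small random perturbation of the data, the constant is controlled by the number of solutions. Take any LCP of order $n$ with data in $[-1,1]$, and add independent Gaussian noise of standard deviation $\sigma\le1$ to every entry of the matrix and of the constant vector. With probability at least $1-\delta$, either the perturbed problem is unsolvable and its residual is everywhere at least inverse polynomial, or the residual is a global error bound with constant $\mathrm{poly}(n,1/\sigma,1/\delta)\cdot N$, where $N$ is the number of solutions of the perturbed problem. No monotonicity or P-property is assumed. The factor $N$ cannot be replaced by any smaller power of $N$.

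**KEY WORDS.** Global error bound, linear complementarity problem, implicit Lagrangian, smoothed analysis.

## 1 Introduction

Let $Q$ be an $n\times n$ matrix, let $q\in\Re^n$, and put $F(x)=Qx+q$. The linear complementarity problem (LCP) asks for an $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

We write $P$ for its solution set, which may be empty, and $N=|P|$. Two standard measures of the violation of (1.1) are the natural residual $r(x)=\|\min\{x,F(x)\}\|$ and the implicit Lagrangian [MaS93]

$$M(x,\alpha)=2\alpha\langle x,F(x)\rangle+\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2 .$$

Luo, Mangasarian, Ren and Solodov [LMRS92, Theorem 4.1] proved that

$$2(\alpha-1)r^2(x)\le M(x,\alpha)\le2\alpha(\alpha-1)r^2(x),\qquad\forall x\in\Re^n,\ \alpha>1. \tag{1.2}$$

Thus error bounds in terms of $r$ and of $M^{1/2}$ are interchangeable. They also proved [LMRS92, Theorems 5.2 and 5.3] that if $P\neq\emptyset$ and $Q$ is *nondegenerate* (has no zero principal minor), then for some $\mu$

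$$dist(x,P)\le\mu\, r(x),\qquad\forall x\in\Re^n. \tag{1.3}$$

The subject of this paper is the size of $\mu$. There is no bound in terms of $n$, $N$ and the magnitude of the data that holds for all problems (Example 5.1). We show that there is one that holds for most problems near any given problem. Our model is

$$A:=[\,Q\ \ q\,]=\bar A+\sigma G,\qquad \max_{i,k}|\bar A_{ik}|\le1,\qquad 0<\sigma\le1, \tag{1.4}$$

where $\bar A$ is otherwise arbitrary and $G$ has independent standard normal entries. For $0<\delta<1$ put

$$\Theta=C\,n^{17}\sigma^{-4}\delta^{-5}\ln^2(2n/\delta), \tag{1.5}$$

where $C$ is an absolute constant. We prove that, outside an event of probability $\delta$, the perturbed problem satisfies

$$dist(x,P)\le\Theta N\,r(x)\le\frac{\Theta N}{\sqrt{2(\alpha-1)}}\,(M(x,\alpha))^{1/2},\qquad\forall x\in\Re^n,\ \alpha>1, \tag{1.6}$$

whenever it is solvable. Here $N$ is the number of solutions of the problem actually drawn, not an expectation or a maximum over nearby problems. The exponent one of $N$ is optimal. We make no such claim for the exponents in (1.5).

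The existence of $\mu$ is by now well understood. It was extended to $R_0$-matrices in [MaR94] and [LuT97], and Gowda [Gow96] characterized the piecewise affine maps that have a global error bound. For polynomial data, existence holds generically [PhN19]. These results are qualitative. Explicit constants are known for P-matrices [MaP90, ChX06], for which the solution is unique.

The model (1.4) is that of smoothed analysis [SpT04], which was applied to the condition number of linear programming in [DST11]. The closest earlier result that we know is that of Anagnostides and Sandholm [AnS24], who obtained a polynomial error bound constant for perturbed zero-sum games. Those problems are monotone and almost surely have a single solution. In (1.4) there may be no solution or exponentially many, and points of very small residual may lie far from all solutions. Since [AnS24] perturbs only the payoff matrix, neither result contains the other.

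The residual has $2^n$ pieces, so a direct union bound would put $2^n$ in place of $N$ in (1.6). Our main step is to prove that, with high probability, at most $2N$ pieces come within an inverse polynomial tolerance of containing a solution. We do this by moving the data along lines and counting thresholds. That idea goes back to the isolation lemma [MVV87] and to the winner and loser gaps of Beier and Vöcking [BeV06]. Here it is applied to the logarithm of the number of feasible pieces, and to equations as well as inequalities.

Section 2 contains the deterministic estimates, and Section 3 the counting theorem. The bound (1.6) is proved in Section 4, and its sharpness in Section 5. Section 6 treats other distributions of the data, and Section 7 concludes.

We use the following notation. Put $p=n+1$, so that $q$ is column $p$ of $A$. An *index set* is a set $S\subseteq\{1,\dots,n\}$, and $\hat S=S\cup\{p\}$. Row $i$ and column $k$ of $A$ are $A_i$ and $A_{\cdot k}$, and $A_{J,K}$ is the submatrix with rows in $J$ and columns in $K$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|A\|_{\max}=\max|A_{ik}|$. Unit coordinate vectors are $e_k$, and $\mathbf 1$ is the vector of ones in $\Re^p$. All events below are semialgebraic, hence measurable.

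## 2 Some Basic Properties of Index Sets

This section reduces the estimation of $\mu$ to that of certain inverse matrices. No randomness is involved.

For $\varepsilon\ge0$, let $\mathcal F_\varepsilon(A)$ be the family of index sets $S$ for which some $z\in\Re^p$ supported in $\hat S$ satisfies

$$\langle\mathbf 1,z\rangle=1,\qquad z\ge0,\qquad A_iz\ge-\varepsilon\ \ (i\notin S),\qquad |A_iz|\le\varepsilon\ \ (i\in S). \tag{2.1}$$

For nondegenerate $Q$, let $x^S$ be the vector that equals $-Q_{SS}^{-1}q_S$ on $S$ and vanishes elsewhere. For $S=\emptyset$ we put $x^S=0$ and $\|Q_{SS}^{-1}\|=0$. We call $A$ *generic* if all its square submatrices are nonsingular. Under (1.4) this holds almost surely.

**Lemma 2.1.** Let $Q$ be nondegenerate. Then $S\in\mathcal F_0(A)$ if and only if $x^S\in P$, and a solution with support $S$ equals $x^S$. If $A$ is generic, then $|\mathcal F_0(A)|=N$.

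**Proof.** Let $z$ satisfy (2.1) with $\varepsilon=0$. If $z_p=0$, then $Q_{SS}z_S=0$, so $z=0$, which is impossible. Hence $z/z_p=(x^S,1)$, and (2.1) gives $x^S\in P$. Conversely, if $x^S\in P$, then a positive multiple of $(x^S,1)$ satisfies (2.1). A solution $x$ with support $S$ has $F_S(x)=0$, so $x=x^S$.

Finally, if $x^S_k=0$ for some $k\in S$, then the square matrix $A_{S,\hat S\setminus\{k\}}$ is singular. For generic $A$, therefore, $x^S$ has support $S$, and the map $S\mapsto x^S$ is injective. **Q.E.D.**

Define the *gap* of $S$ by

$$\gamma_S=\min\{\|Az-w\|\ :\ z\ge0,\ \|z\|=1,\ z\text{ supported in }\hat S,\ w\ge0,\ w_S=0\}. \tag{2.2}$$

The minimum is attained, and $\gamma_S=0$ exactly when $S\in\mathcal F_0(A)$. Put

$$\lambda=\|I-Q\|,\qquad S(x)=\{i: x_i>F_i(x)\}.$$

The next lemma is an explicit form of (1.3). Its separate treatment of feasible and infeasible pieces follows Robinson [Rob81].

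**Lemma 2.2.** Let $Q$ be nondegenerate. Let $x\in\Re^n$, $S=S(x)$ and $y=(x-F(x))_+$. Then $\|x-y\|=r(x)$ and

$$\|y-x^S\|\le\lambda\|Q_{SS}^{-1}\|\,r(x),\qquad \gamma_S\sqrt{1+\|y\|^2}\le\lambda\, r(x). \tag{2.3}$$

Consequently, if $P\ne\emptyset$ and $R=dist(0,P)$, then (1.3) holds with

$$\mu=1+\lambda\max\left\{\max_{S\in\mathcal F_0(A)}\|Q_{SS}^{-1}\|,\ \ \max_{S\notin\mathcal F_0(A)}\frac{\sqrt{1+R^2}}{\gamma_S}\right\}, \tag{2.4}$$

where a maximum over an empty family is zero.

**Proof.** Let $v=\min\{x,F(x)\}$ and $w=F(x)-v$. Then $y=x-v$ is nonnegative and supported in $S$. Moreover $w\ge0$, $w_S=0$, and

$$Qy+q-w=(I-Q)v .$$

The right side has norm at most $\lambda r(x)$. The rows in $S$ of the left side equal $Q_{SS}(y-x^S)_S$, which gives the first inequality in (2.3). For the second, divide $z=(y,1)$ and $w$ by $\|z\|$ and use (2.2).

If $S\in\mathcal F_0(A)$, then $dist(y,P)\le\|y-x^S\|$. Otherwise we use

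$$dist(y,P)\le\|y\|+R\le\sqrt{1+R^2}\sqrt{1+\|y\|^2}.$$

In both cases (2.3) yields the constant (2.4). **Q.E.D.**

For generic $A$, let $T_S$ be the largest norm of the inverse of one of the square matrices

$$A_{S,\hat S\setminus\{k\}}\quad(k\in\hat S),\qquad A_{S\cup\{i\},\hat S}\quad(i\notin S). \tag{2.5}$$

The empty matrix, which arises when $S=\emptyset$, is omitted. The list has at most $p$ members, each of order at most $n$.

**Lemma 2.3.** (a) If $S\notin\mathcal F_\varepsilon(A)$, then $\gamma_S>\varepsilon$.

(b) If $A$ is generic, then $\|Q_{SS}^{-1}\|\le T_S$. If also $S\notin\mathcal F_0(A)$, then $\gamma_S\ge1/T_S$.

**Proof.** Let $(z,w)$ attain the minimum in (2.2).

(a) We have $\langle\mathbf 1,z\rangle\ge1$. If $\gamma_S\le\varepsilon$, then $z/\langle\mathbf 1,z\rangle$ satisfies (2.1).

(b) The first assertion is the case $k=p$ of (2.5). For the second, regard $Az-w$ as a linear function of the $p$ variables $z_k$ ($k\in\hat S$) and $w_i$ ($i\notin S$). It takes values in $\Re^n$, so its kernel contains a nonzero vector $(u,Au)$, and $u\ne0$. This vector has entries of both signs, since otherwise a multiple of $u$ would show that $S\in\mathcal F_0(A)$.

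The numbers $\theta$ with $(z,w)+\theta(u,Au)\ge0$ therefore form a compact interval containing $0$. By convexity of the norm, one endpoint gives a pair $(z',w')$ with $\|z'\|\ge1$. For this pair $\|Az'-w'\|=\gamma_S$, and one of the $p$ variables vanishes.

If that variable is $z'_k$, then $S\neq\emptyset$, and we take $B=A_{S,\hat S\setminus\{k\}}$. If it is $w'_i$, we take $B=A_{S\cup\{i\},\hat S}$. In either case $B$ maps a vector of norm at least $1$ to a vector of norm at most $\gamma_S$. Hence $1\le T_S\gamma_S$. **Q.E.D.**

## 3 The Number of Nearly Feasible Index Sets

In this section $A$ is distributed as in (1.4). We compare $|\mathcal F_\varepsilon(A)|$ with $|\mathcal F_0(A)|$.

By a *direction* we mean either a fixed nonzero $n\times p$ matrix, or one of the matrices

$$V^k=-A_{\cdot k}(\mathbf 1-e_k)^T,\qquad k=1,\dots,p .$$

The matrix $V^k$ depends only on column $k$ of $A$, and its own column $k$ is zero. So it does not change when $A$ is replaced by $A+sV^k$. It is nonzero almost surely, and $\mathbb E\|V^k\|_F\le\sqrt2\,n$. Direct multiplication gives

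$$(A+sV^k)\bigl(z+s\langle\mathbf 1-e_k,z\rangle e_k\bigr)=Az. \tag{3.1}$$

**Lemma 3.1.** Let $V$ be a direction, and let $Y\ge0$ be a measurable function of the data. Suppose that $\int_{\Re}Y(A+sV)\,ds\le m$ for every $A$ at which $V\ne0$. Then

$$\mathbb E\,Y(A)\le0.4\,m\,\mathbb E\|V\|_F/\sigma .$$

**Proof.** If $V=V^k$, condition first on column $k$. Then $V$ is a fixed vector in the space of the remaining entries, which are still independent Gaussians. Write $A=A'+sV$, with $A'$ orthogonal to $V$ in the trace inner product. The coordinate $s$ is independent of $A'$ and is Gaussian with standard deviation $\sigma/\|V\|_F$. Its density is at most $\|V\|_F/(\sigma\sqrt{2\pi})\le0.4\|V\|_F/\sigma$. Integrate first over $s$ and then over the other variables. **Q.E.D.**

The next lemma concerns index sets that are absent from a family at $A$, but belong to it permanently after a short move in a given direction. It says that such sets are usually few relative to the size of the family.

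**Lemma 3.2.** For each $A$, let $\mathcal H(A)$ be a family of index sets such that every set $\{A:S\in\mathcal H(A)\}$ is semialgebraic. For a direction $V$ and $\tau>0$, define

$$\mathcal G(A)=\{S\notin\mathcal H(A)\ :\ S\in\mathcal H(A+sV)\text{ for all }s\ge\tau\}, \tag{3.2}$$

$$Y(A)=\log_2\left(1+\frac{|\mathcal G(A)|}{1+|\mathcal H(A)|}\right).$$

Then $\mathbb E\,Y(A)\le0.4\,p\,\tau\,\mathbb E\|V\|_F/\sigma$.

**Proof.** Fix $A$, a real number $s$, and integers $j_0\le j_1$. Put

$$A^j=A+(s+j\tau)V,\qquad \mathcal U_j=\bigcup_{j_0\le l\le j}\mathcal G(A^l),\qquad \mathcal U_{j_0-1}=\emptyset .$$

By (3.2), $\mathcal U_{j-1}$ is contained in $\mathcal H(A^j)$, whereas $\mathcal G(A^j)$ is disjoint from $\mathcal H(A^j)$. Hence

$$Y(A^j)\le\log_2\left(1+\frac{|\mathcal G(A^j)|}{1+|\mathcal U_{j-1}|}\right)=\log_2\frac{1+|\mathcal U_j|}{1+|\mathcal U_{j-1}|}.$$

The sum of the right sides over $j_0\le j\le j_1$ telescopes and is at most $\log_2(1+2^n)\le p$. It follows that the sum of $Y(A^j)$ over all integers $j$ is at most $p$. Integrating over $0\le s<\tau$ gives $\int_\Re Y(A+sV)\,ds\le p\tau$, and Lemma 3.1 applies. **Q.E.D.**

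Write $\Phi(\mathcal H)=\log_2(1+|\mathcal H|)$. Suppose that $\mathcal G_1,\dots,\mathcal G_m$ and $Y_1,\dots,Y_m$ arise from one family $\mathcal H$ and several pairs $(V,\tau)$. Since $1+\sum t_l\le\prod(1+t_l)$ for $t_l\ge0$, we have at each $A$

$$\mathcal H'\subseteq\mathcal H\cup\mathcal G_1\cup\dots\cup\mathcal G_m\quad\Longrightarrow\quad\Phi(\mathcal H')-\Phi(\mathcal H)\le Y_1+\dots+Y_m. \tag{3.3}$$

We can now prove the counting theorem.

**Theorem 3.1.** Let $A$ be distributed as in (1.4). Let $L\ge1$, $0<\eta\le1/p$ and $0<\varepsilon\le\eta/p$. Then

$$\Pr\Bigl(\|A\|_{\max}\le L\ \text{ and }\ |\mathcal F_\varepsilon(A)|>2|\mathcal F_0(A)|\Bigr)\le\frac{p^3L\eta}{\sigma}+\frac{20\,p^{15/2}\varepsilon}{\sigma\eta^2}. \tag{3.4}$$

**Proof.** For $a\in\Re^p_+$ and $b,d\in\Re^n_+$, let $\mathcal F(A;a,b,d)$ be the family of index sets $S$ for which some $z$ supported in $\hat S$ satisfies

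$$\langle\mathbf 1,z\rangle=1,\qquad z\ge-a,\qquad A_iz\ge-b_i\ \ (i\notin S),\qquad|A_iz|\le d_i\ \ (i\in S).$$

We call such a $z$ a *witness* for $S$. Note that $\mathcal F(A;0,0,0)=\mathcal F_0(A)$. We change the tolerances in three stages and bound the increase of $\Phi$ at each step. At each step, Lemma 3.2 is applied with $\mathcal H$ equal to the family before that step.

*Stage 1: the sign constraints.* Keep $b=d=0$, and raise $a_1,\dots,a_p$ from $0$ to $\eta$, one at a time. Suppose that $S$ enters the family when $a_k$ is raised. Its witness has $-\eta\le z_k<0$. Thus $k\in\hat S$ and $t:=\langle\mathbf 1-e_k,z\rangle=1-z_k\ge1$. For $s\ge\eta$ put

$$z'=\frac{z+st\,e_k}{1+st}.$$

Then $\langle\mathbf 1,z'\rangle=1$, $z'_k\ge0$, and $z'_l\ge-a_l$ for $l\ne k$. By (3.1), $(A+sV^k)z'=Az/(1+st)$. Hence $z'$ is a witness for $S\in\mathcal H(A+sV^k)$.

So every entering set lies in the family (3.2) with $V=V^k$ and $\tau=\eta$. The $p$ corresponding variables $Y$ have total expectation at most $0.4\sqrt2\,np^2\eta/\sigma\le0.6\,p^3L\eta/\sigma$.

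*Stage 2: the inequalities.* Next raise $b_1,\dots,b_n$ from $0$ to $L\eta$, one at a time. If $S$ enters when $b_i$ is raised, then $i\notin S$ and its witness has $A_iz\ge-L\eta$. Take $V=e_i\mathbf 1^T$. Passing to $A+sV$ adds $s$ to $A_iz$ and leaves the other rows unchanged. So the same $z$ is a witness for $S\in\mathcal H(A+sV)$ whenever $s\ge\tau:=L\eta$.

The $n$ corresponding variables $Y$ have total expectation at most $0.4\,np^{3/2}L\eta/\sigma\le0.4\,p^3L\eta/\sigma$.

*Stage 3: the equations.* We now relax the equations one at a time, and at each step give back part of the tolerance gained so far. Put

$$\ell=\eta/p,\qquad h=\ell/p,\qquad\eta_j=\eta-j\ell\quad(0\le j\le n).$$

Let $\mathcal H_j$ be the family in which all $a_k$ equal $\eta_j$, all $b_i$ equal $L\eta_j$, and $d_i$ equals $\varepsilon$ for $i\le j$ and $0$ for $i>j$. Then $\mathcal H_0$ is the family reached after Stage 2. Since $L\eta_n=L\eta/p\ge\varepsilon$, we have $\mathcal F_\varepsilon(A)\subseteq\mathcal H_n(A)$.

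Suppose that $\|A\|_{\max}\le L$ and $S\in\mathcal H_j(A)\setminus\mathcal H_{j-1}(A)$, with witness $z$. Then $j\in S$, for otherwise $z$ would also be a witness in $\mathcal H_{j-1}(A)$. Choose $u$ supported in $\hat S$ with

$$\|u\|_1=1,\qquad\langle\mathbf 1,u\rangle=0,\qquad A_iu=0\quad(i\in S\setminus\{j\}).$$

This is possible because there are $|S|$ homogeneous equations in $|S|+1$ unknowns.

On the segment $\{z+\theta u:|\theta|\le\ell\}$, each coordinate differs from its value at $z$ by at most $\ell$, and each row value differs by at most $L\ell$. The rows in $S\setminus\{j\}$ are constant. Hence every point of the segment meets all requirements for a witness in $\mathcal H_{j-1}(A)$, except possibly the equation in row $j$.

Because $S\notin\mathcal H_{j-1}(A)$, the affine function $A_j(z+\theta u)$ has no zero on $[-\ell,\ell]$. Therefore $\ell|A_ju|<|A_jz|\le\varepsilon$, and

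$$|A_j(z\pm\ell u)|\le2\varepsilon. \tag{3.5}$$

Choose $k$ with $|u_k|\ge1/p$, and an integer multiple $c$ of $h$ with $|z_k-c|\le h/2$. Since $-\eta\le z_k\le1+n\eta$ and $\eta\le1/p$, we have $c\in[-1,2]$. At a point $z'$ of the segment, $\langle e_k-c\mathbf 1,z'\rangle=z'_k-c$. As $\ell|u_k|\ge h$, this quantity is at least $h/2$ at one endpoint and at most $-h/2$ at the other. Put

$$V=e_j(e_k-c\mathbf 1)^T,\qquad\tau=4\varepsilon/h. \tag{3.6}$$

For $s\ge\tau$, (3.5) shows that row $j$ of $A+sV$ takes a nonnegative value at one endpoint and a nonpositive value at the other. It therefore vanishes somewhere on the segment. The other rows are unchanged, so $S\in\mathcal H_{j-1}(A+sV)$ for all $s\ge\tau$.

Thus, when $\|A\|_{\max}\le L$, we may apply (3.3) to $\mathcal H=\mathcal H_{j-1}$ and $\mathcal H'=\mathcal H_j$, using all the pairs (3.6) with $1\le k\le p$ and $c\in[-1,2]$ a multiple of $h$. This list does not depend on $A$. It has at most $4p/h$ members, each with $\|V\|_F\le3\sqrt p$. Over the $n$ steps, the corresponding variables $Y$ have total expectation at most

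$$n\cdot\frac{4p}{h}\cdot0.4\,p\cdot\frac{4\varepsilon}{h}\cdot\frac{3\sqrt p}{\sigma}\le\frac{20\,p^{15/2}\varepsilon}{\sigma\eta^2}.$$

*Conclusion.* Let $Z\ge0$ be the sum of all the variables $Y$ from the three stages. Then $\mathbb EZ$ is at most the right side of (3.4). When $\|A\|_{\max}\le L$, adding the inequalities (3.3) gives

$$\Phi(\mathcal F_\varepsilon(A))-\Phi(\mathcal F_0(A))\le Z .$$

If $|\mathcal F_\varepsilon(A)|\ge2|\mathcal F_0(A)|+1$, the left side is at least $1$. Markov's inequality gives (3.4). **Q.E.D.**

## 4 A New Global Error Bound

Two more estimates are needed. The first is due to Sankar, Spielman and Teng.

**Lemma 4.1 ([SST06, Theorem 3.3]).** Let $B$ be an $m\times m$ matrix whose entries are independent Gaussians with arbitrary means and common standard deviation $s>0$. Then $\Pr(\|B^{-1}\|\ge t)\le2.35\sqrt m/(ts)$ for all $t>0$.

The second bounds the quantity $R$ of Lemma 2.2, independently of the number of solutions.

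**Lemma 4.2.** Under (1.4), for all $t>0$,

$$\Pr\bigl(P\ne\emptyset\text{ and }dist(0,P)>t\bigr)\le \frac{n}{\sigma t}.$$

**Proof.** Let $x$ solve the LCP with data $A$, and let $s>0$. Apply (3.1) with $k=p$ and $z=(x,1)$. It shows that $x/(1+s\|x\|_1)$ solves the LCP with data $A+sV^p$. This solution has norm less than $1/s$. Hence, on each line in the direction $V^p$, the parameter values at which the event occurs form a set of diameter at most $1/t$. Apply Lemma 3.1 to the indicator of the event, and note that $0.4\sqrt2<1$. **Q.E.D.**

The following is our main result.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $A$ be distributed as in (1.4), let $0<\delta<1$, and let $\Theta$ be given by (1.5). With probability at least $1-\delta$, the matrix $Q$ is nondegenerate and the following statements hold.

(a) If $N\ge1$, then for all $x\in\Re^n$ and all $\alpha>1$,

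$$dist(x,P)\le\Theta N\,r(x)\le\frac{\Theta N}{\sqrt{2(\alpha-1)}}\,(M(x,\alpha))^{1/2}.$$

(b) If $N\ge1$, then $x^{S(x)}\in P$ for every $x$ with $r(x)<1/(\Theta N)$.

(c) If $N=0$, then $r(x)\ge\max\{1,\|x\|\}/\Theta$ for all $x\in\Re^n$.

**Proof.** Put

$$L=1+\sqrt{2\ln(10p^2/\delta)},\qquad\eta=\frac{\delta\sigma}{10Lp^3},\qquad\varepsilon=\frac{\delta\sigma\eta^2}{600\,p^{15/2}},\qquad\sigma_1=\frac\varepsilon L .$$

Then $\eta\le1/p$, $3\varepsilon\le\eta/p$ and $\sigma_1<\sigma$. We use the standard device of revealing the noise in two rounds:

$$A=A^0+\sigma_1G^1,\qquad A^0=\bar A+\sqrt{\sigma^2-\sigma_1^2}\;G^0,$$

where $G^0$ and $G^1$ are independent standard Gaussian matrices. Let $K=|\mathcal F_{2\varepsilon}(A^0)|$. We discard the null event that $A$ is not generic, and consider five events:

1. $\|A\|_{\max}\le L$.
2. $\|G^1\|_{\max}\le L$.
3. $\|A\|_{\max}>L$, or $|\mathcal F_{3\varepsilon}(A)|\le2N$.
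4. $T_S\le12\,p^{3/2}K/(\delta\sigma_1)$ for all $S\in\mathcal F_{2\varepsilon}(A^0)$, where $T_S$ is computed from $A$.
5. $P=\emptyset$, or $dist(0,P)\le5n/(\delta\sigma)$.

Each fails with probability at most $\delta/5$. For the first two, this follows from the Gaussian tail estimate $2np\,e^{-(L-1)^2/2}\le\delta/5$. For the third, use Lemma 2.1 and Theorem 3.1 with $3\varepsilon$ in place of $\varepsilon$; both terms in (3.4) then equal $\delta/10$. For the fifth, use Lemma 4.2.

For the fourth event, condition on $A^0$. This fixes the family $\mathcal F_{2\varepsilon}(A^0)$, and there is nothing to prove if $K=0$. Otherwise at most $pK$ matrices (2.5) are involved, each having independent Gaussian entries of standard deviation $\sigma_1$. By Lemma 4.1 and a union bound, the conditional failure probability is at most $2.35\,\delta/12<\delta/5$.

Assume from now on that all five events occur. The second gives $\|A-A^0\|_{\max}\le\varepsilon$. Since the vectors in (2.1) have $\|z\|_1=1$, it follows that

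$$\mathcal F_\varepsilon(A)\subseteq\mathcal F_{2\varepsilon}(A^0)\subseteq\mathcal F_{3\varepsilon}(A),\qquad\text{and hence}\qquad K\le2N. \tag{4.1}$$

The first event gives $\lambda\le1+nL\le pL$. Define

$$\Lambda=\frac{24\,p^{3/2}L}{\delta\varepsilon}\ge\frac1\varepsilon,\qquad\Theta_0=1+\frac{5p^2L\Lambda}{\delta\sigma}=1+7.2\cdot10^6\,\frac{p^{17}L^4}{\sigma^4\delta^5}.$$

Since $p\le2n$ and $L^2=O(\ln(2n/\delta))$, we have $\Theta_0\le\Theta$ for a suitable absolute constant $C$.

*Case 1: $N\ge1$.* By (4.1) and the fourth event, $T_S\le\Lambda N$ for every $S\in\mathcal F_\varepsilon(A)$. Apply Lemma 2.3(b) to these sets, and Lemma 2.3(a) to all others. We obtain

$$\|Q_{SS}^{-1}\|\le\Lambda N\quad(S\in\mathcal F_0(A)),\qquad\gamma_S\ge\frac1{\Lambda N}\quad(S\notin\mathcal F_0(A)). \tag{4.2}$$

The fifth event gives $\sqrt{1+R^2}\le5p/(\delta\sigma)$. So the constant (2.4) is at most

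$$1+pL\cdot\frac{5p}{\delta\sigma}\cdot\Lambda N\le\Theta_0N .$$

Together with (1.2), this proves (a).

If $S(x)\notin\mathcal F_0(A)$, then (2.3) and (4.2) give $r(x)\ge1/(pL\Lambda N)\ge1/(\Theta_0N)$. In view of Lemma 2.1, this proves (b).

*Case 2: $N=0$.* By (4.1), $\mathcal F_\varepsilon(A)$ is empty, so $\gamma_S>\varepsilon$ for every $S$. Then (2.3) gives $\max\{1,\|y\|\}\le pL\Lambda\,r(x)$. Since $\|x\|\le\|y\|+r(x)$ and $1+pL\Lambda\le\Theta_0$, statement (c) follows. **Q.E.D.**

Statement (b) is a termination rule: from any point with residual below $1/(\Theta N)$, solving one linear system yields an exact solution. Statement (c) shows that, on the same event, any point with residual below $1/\Theta$ certifies solvability.

## 5 Sharpness of the New Bound

We first observe that the exceptional event and the perturbation of $Q$ are both needed.

**Example 5.1.** Let $n=1$ and $Q=t$ with $0<t<1$. For every $q$ there is exactly one solution, and $dist(x,P)/r(x)\to1/t$ as $x\to\infty$. Thus $\mu\ge1/t$ for every $q$, and $t$ may be arbitrarily small.

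We next show that perturbation does not remove the dependence on $N$.

**Theorem 5.1.** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\sigma\le n^{-2}$. In (1.4), take $\bar A=[-I\ \ \bar q\,]$ with $\bar q=(1,\dots,1,0)^T$. Then, with probability at least $c_0$, we have $1\le N\le2^n$, and some $x\notin P$ satisfies

$$dist(x,P)\ge2^n\,r(x).$$

**Proof.** Almost surely $Q$ is nondegenerate, and then $N\le2^n$ by Lemma 2.1. Put $m=n-1$ and $E=Q+I$, and let $g\in\Re^p$ be the last row of $G$. Let $\mathcal E$ be the event that all entries in the first $m$ rows of $\sigma G$ have absolute value at most $1/(40n)$. Let $\mathcal E'$ be the same event for the last row. Both probabilities tend to $1$ as $n\to\infty$, uniformly in $\sigma\le n^{-2}$.

*Step 1: the candidate points.* Assume $\mathcal E$, and let $S\subseteq\{1,\dots,m\}$. In the maximum row sum norm, $\|E_{SS}\|_\infty\le1/40$. Hence $\|Q_{SS}^{-1}\|_\infty\le40/39$ and $\|x^S\|_\infty\le41/39$. For $i\le m$, the number $q_i+E_ix^S$ therefore lies in $[0.9,1.1]$. It equals $x^S_i$ if $i\in S$, and $F_i(x^S)$ if $i\notin S$. Thus

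$$0.9\le x^S_i\le1.1\quad(i\in S,\ i\le m),\qquad F_i(x^S)>0\quad(i\notin S,\ i\le m). \tag{5.1}$$

On $\mathcal E\cap\mathcal E'$, the same argument proves (5.1) for every index set $S$.

For $S\subseteq\{1,\dots,m\}$ put $z^S=(x^S,1)$ and $X_S=\langle g,z^S\rangle$. The vectors $z^S$ depend only on the first $m$ rows of $A$. On $\mathcal E$ we have

$$F_n(x^S)=\sigma X_S,\qquad r(x^S)=\sigma(-X_S)_+ . \tag{5.2}$$

*Step 2: solvability.* For $S=\{i\le m:g_i>0\}$, (5.1) gives $X_S\ge g_p+0.9\sum_{i\le m}(g_i)_+$. The right side is positive with probability tending to $1$. By (5.2), $\Pr(P\ne\emptyset)\to1$.

*Step 3: a point with small positive residual.* Condition on the first $m$ rows, and assume $\mathcal E$. Put $h=2^{-m}\sqrt n\le1$. Let $Z$ be the number of sets $S\subseteq\{1,\dots,m\}$ with $-h\le X_S<0$. Each $X_S$ is a centered Gaussian with standard deviation $\|z^S\|\in[1,1.1\sqrt n]$. The standard normal density exceeds $0.24$ on $[-1,0]$, so

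$$\mathbb EZ\ge2^m\,\frac{0.24\,h}{1.1\sqrt n}\ge\frac15 .$$

For $S\ne S'$, let $\Delta(S,S')$ be the area of the parallelogram spanned by $z^S$ and $z^{S'}$. Its square is the sum of the squared $2\times2$ minors of $[z^S\ z^{S'}]$. By (5.1), the minor in rows $i\in S\setminus S'$ and $k\in S'\cup\{p\}$ has absolute value at least $0.81$. Hence

$$\Delta(S,S')\ge0.81\sqrt{|S\setminus S'|\,(|S'|+1)} .$$

By symmetry, $\Delta(S,S')\ge0.81$ whenever $S\ne S'$. By Chebyshev's inequality, all but a fraction $O(1/n)$ of the pairs satisfy $|S\setminus S'|\ge m/8$ and $|S'|\ge m/4$. It follows that

$$\sum_{S\ne S'}\frac1{\Delta(S,S')}=O(4^m/n).$$

The joint density of $(X_S,X_{S'})$ is at most $1/(2\pi\Delta(S,S'))$, and $h^2=4^{-m}n$. Therefore $\mathbb EZ^2\le\mathbb EZ+C_1$ for an absolute constant $C_1$. By the Cauchy–Schwarz inequality,

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+C_1}\ge\frac1{5+25C_1}=:2c_0 .$$

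Now remove the conditioning. For large $n$, the events $\mathcal E$, $\mathcal E'$, $P\ne\emptyset$ and $Z>0$ occur together with probability at least $c_0$.

*Step 4: the distance to $P$.* On that event, choose $S$ with $-h\le X_S<0$. Then $x^S\notin P$. We claim that $x^{S\cup\{n\}}\notin P$ as well. Its last coordinate equals $-F_n(x^S)/D$, where

$$D=Q_{nn}-Q_{nS}Q_{SS}^{-1}Q_{Sn}\le-1+\frac1{40}+\frac1{40}\cdot\frac{40}{39}\cdot\frac1{40}<0 .$$

Since $F_n(x^S)<0$, that coordinate is negative, which proves the claim.

By Lemma 2.1, the support of every solution therefore differs from $S$ at some index $i\le m$. So (5.1) gives $dist(x^S,P)\ge0.9$. On the other hand, (5.2) gives $2^nr(x^S)\le2\sigma\sqrt n\le0.9$ for large $n$. **Q.E.D.**

**Corollary 5.1.** For any fixed $0\le\theta<1$, Theorem 4.1(a) becomes false if $\Theta N$ is replaced by $\Theta'N^\theta$, where $\Theta'$ is any polynomial in $n$, $1/\sigma$ and $1/\delta$.

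**Proof.** Use the data of Theorem 5.1 with $\sigma=n^{-2}$ and $\delta=c_0/2$. The modified bound and the conclusion of Theorem 5.1 would hold together with positive probability. This gives $2^n\le\Theta'2^{\theta n}$, which fails for large $n$. **Q.E.D.**

By the upper inequality in (1.2), the same conclusion holds for the bound in terms of $(M(x,\alpha))^{1/2}$, for each fixed $\alpha>1$.

## 6 Extension to Other Distributions

Because $\bar A$ is arbitrary in Theorem 4.1, the theorem carries over to distributions that change little under small translations. The entries need not be independent.

**Theorem 6.1.** Let $A$ have a density $f$ supported in $\{\|A\|_{\max}\le1\}$. Suppose that, for some $\omega\ge1$ and all $n\times p$ matrices $W$,

$$\int|f(B+W)-f(B)|\,dB\le\omega\sum_{i,k}|W_{ik}|. \tag{6.1}$$

Let $0<\delta<1/2$, and define $\Theta$ by (1.5) with $\sigma=\delta/(\omega np)$. Then the conclusions of Theorem 4.1 hold with probability at least $1-2\delta$.

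**Proof.** Let $\mathcal B$ be the set of data for which those conclusions fail with this $\Theta$. Let $G$ be a standard Gaussian matrix independent of $A$. Theorem 4.1, applied conditionally on $A$, gives $\Pr(A+\sigma G\in\mathcal B)\le\delta$. Condition (6.1), applied conditionally on $G$, gives

$$|\Pr(A\in\mathcal B)-\Pr(A+\sigma G\in\mathcal B)|\le\omega\sigma\sum_{i,k}\mathbb E|G_{ik}|\le\delta .$$

Hence $\Pr(A\in\mathcal B)\le2\delta$. **Q.E.D.**

The uniform density on an axis-parallel cube of side $s$ satisfies (6.1) with $\omega=2/s$. So in every such cube contained in $\{\|A\|_{\max}\le1\}$, outside a subset of relative volume $2\delta$, every solvable problem satisfies (1.3) with $\mu\le\mathrm{poly}(n,1/s,1/\delta)\,N$.

## 7 Concluding Remarks

When all the data are randomly perturbed, the constant in the global error bound of [LMRS92] is, with high probability, at most a polynomial times the number of solutions. The linear dependence on that number cannot be improved.

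Three limitations remain. First, the exponents in (1.5) have not been optimized, and the constant is too large for numerical use. Second, the probabilities are not conditioned on solvability. For a conditional statement, $\delta$ must be replaced by $\delta\Pr(P\ne\emptyset)$ in (1.5). Third, the proof uses noise in every entry of $[\,Q\ \ q\,]$. We do not know whether a similar theorem holds for perturbations that preserve symmetry, or the block structure of a bimatrix game.
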